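\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{props}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A Sharp Logarithmic Moment Condition for Classical Solutions of Nondegenerate Control Problems driven by General L\'{e}vy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider control problems driven by general L\'{e}vy noise, with bounded rewards and with data that are Lipschitz in space and $\frac12$-H\"older in time. Wherever the diffusion is nondegenerate, the value function is shown to be a classical solution of the Bellman equation, provided the Lipschitz and growth constants of the large jumps have a logarithmic moment. For every L\'{e}vy measure violating this condition there is a planar problem, with identity diffusion matrix and data smooth in the state, whose value function is not $C^2$ on any open set.
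\end{abstract}

\end{frontmatter}

\section{Introduction}

The main use of the dynamic programming principle (DPP) is to connect the value function $V$ of a control problem with the Bellman equation
\begin{equation}\label{hjb}
\partial_tV+\sup_{u\in A}\big(\mathcal{L}^uV+f(t,x,u)\big)=0 ,
\end{equation}
where $\mathcal{L}^u$ is the generator of the state process and $f$ is the running reward. For a nondegenerate diffusion with H\"older continuous data, $V$ belongs to $C^{1,2}$ and solves \eqref{hjb} classically. This is the regularity on which the usual verification argument rests.

Now let the state process have jumps:
\begin{equation}\label{sde}
\begin{split}
dX_t={}&b(t,X_{t-},u_t)dt+\sigma(t,X_{t-},u_t)dW_t
+\int_{|\eta|<1}\gamma(t,X_{t-},u_t,\eta)\tilde N(dt,d\eta)\\
&+\int_{|\eta|\ge1}\gamma(t,X_{t-},u_t,\eta)N(dt,d\eta),\qquad X_s=x\in\R^d .
\end{split}
\end{equation}
Goldys and Wu \cite{GW} proved that the DPP requires no moments of the L\'{e}vy measure $\nu$. They delete the jumps with $|\eta|\ge M$, work with the resulting value functions $V^M$, and let $M\to\infty$. The constants in their continuity estimates depend on $M$. This leaves a question: if the diffusion is nondegenerate, so that each $V^M$ is a classical solution, is $V$ one too? One might expect so, because the large jumps have a finite rate and add only a bounded operator to the generator.

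The regularity results known to us do not decide this. The viscosity theory of Pham \cite{Pham}, and the classical solutions for finite control sets used by Gong, Mou and \'{S}wi\k{e}ch \cite{GMS}, assume a second moment. For ergodic problems with finite jump measures, \cite{ACPZ} obtains $C^2$ solutions when the jumps have locally compact support. The closest result is the $C^{2,\alpha}$ theory of Mou and Zhang \cite{MZ} for elliptic Bellman equations. It needs no moments, but the jump measures must have densities that are dominated by a fixed one and H\"older continuous in the state. The jump measures in \eqref{sde} can be mutually singular at neighbouring states. The truncation method was recently used for Hawkes jump-diffusions in \cite{Haw}, where it gives continuity of the value function.

We show that the answer is negative, and we find the condition which makes it positive. Suppose that the rewards are bounded and that the data are Lipschitz in $x$ and $\frac12$-H\"older in $t$, with constants for $\gamma$ of order $|\eta|$. In the region where the diffusion is nondegenerate, $V$ is always a Sobolev solution of \eqref{hjb}. It is a classical solution there if
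\begin{equation}\label{logm}
\int_{|\eta|\ge1}\log|\eta|\,\nu(d\eta)<\infty .
\end{equation}
The diffusion and the jumps may both be controlled, and the small jumps of the noise are arbitrary. A single uncontrolled system shows that \eqref{logm} cannot be weakened. Let $L$ be the scalar L\'{e}vy process with triplet $(0,0,\nu)$, let $h(x)=\tanh x_1\tanh x_2$, and consider
\begin{equation}\label{ex0}
dX^1_t=dW^1_t+dL_t,\qquad dX^2_t=dW^2_t+h(X_{t-})dL_t,\qquad V(s,x)=\E h(X_T).
\end{equation}
For $0<s<T$, the function $V(s,\cdot)$ is $C^2$ if and only if \eqref{logm} holds. If \eqref{logm} fails, then
\[
\partial_{x_1}\partial_{x_2}V^M(s,0)\sim\frac2\pi\int_{1\le|\eta|<M}\log|\eta|\,\nu(d\eta)\qquad(M\to\infty).
\]
In that case a variant of \eqref{ex0} has a value function that is not $C^2$ on any open set. By contrast, on the line no moment is needed for time-homogeneous problems with bounded coefficients and a $C^2_b$ terminal reward.

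The reason for the logarithm is that a jump of size $|\eta|$ can multiply the distance between two trajectories by $|\eta|$. It can therefore make the nonlocal term in \eqref{hjb} oscillate on about $\log|\eta|$ dyadic scales, and each scale contributes a bounded amount to the Hessian. In \eqref{ex0} these contributions add up. Related effects are known in other settings. Large jumps can destroy the smoothness of transition densities \cite{PS}, the tail of a cylindrical stable noise restricts the smoothing estimates in \cite{CHZ}, and degenerate diffusions with smooth coefficients can lose regularity \cite{HHJ}.

Our estimates follow the perturbation method of Caffarelli \cite{Caf}, expressed through mean oscillations as in \cite{DKL}. For local equations, Dini and BMO estimates of this kind can be found in \cite{Kov,DEK,CP}. Approximation by removing the small jumps is used in \cite{BEM,MZ}. The saddle in \eqref{ex0} is modelled on the classical example of a function with continuous Laplacian and unbounded Hessian \cite[Problem 4.9]{GT}.

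Section 2 describes the control problem and states the results. Section 3 contains the approximation and an a priori estimate. The theorems are proved in Section 4.

\section{Problem Formulation}

We use the strong formulation of \cite{GW}. On the Wiener--Poisson space with horizon $T$, let $W$ be a standard Brownian motion. Let $N$ be an independent Poisson random measure with intensity $dt\,\nu(d\eta)$, where $\nu$ is a measure on $\R^q\setminus\{0\}$ with $\int(|\eta|^2\wedge1)\nu(d\eta)<\infty$. We write $\tilde N$ for the compensated measure and put $E_M=\{|\eta|\ge M\}$. The control set $A\subset\R^\ell$ is compact. The class $\mathcal{A}_s$ consists of the $A$-valued processes that are predictable for the completed filtration of the increments of the noise after time $s$. With $X$ given by \eqref{sde}, set
\[
V(s,x)=\sup_{u\in\mathcal{A}_s}\E\Big(\int_s^Tf(t,X_t,u_t)dt+h(X_T)\Big).
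\]
For $M\in[1,\infty]$, replacing $\gamma$ by $\gamma1_{\{|\eta|<M\}}$ defines $V^M$. Thus $V^\infty=V$.

\medskip
\noindent\textbf{Assumption 1.} The functions $b,\sigma,f$ are continuous, and $\gamma$ is Borel and continuous in $(t,x,u)$. There is a Borel function $K$, bounded on bounded sets, with $K(\eta)=|\eta|$ for $|\eta|<1$ and $K\ge1$ on $E_1$, and there is a constant $C_0$, such that
\begin{gather*}
|f|+|h|\le C_0,\qquad|\gamma(t,x,u,\eta)|\le C_0K(\eta)(1+|x|),\\
|g(t,x,u)-g(t',x',u)|\le C_0\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big)
\end{gather*}
for each of $g=b,\ \sigma,\ f,\ h,\ \gamma(\cdot,\eta)/K(\eta)$.
\medskip

As in \cite{GW}, the growth of $K$ is unrestricted. The basic case is $K(\eta)=|\eta|$. We indicate dependence on $u\in A$ by a superscript, and write $a=\frac12\sigma\sigma^\top$ and
\[
\nabla_yv(t,x)=v(t,x+y)-v(t,x),\qquad\cR_yv=\nabla_yv-y\cdot Dv,\qquad\cD v=(\partial_tv,D^2v).
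\]
The generator in \eqref{hjb} is then
\[
\mathcal{L}^uv=\tr(a^uD^2v)+b^u\cdot Dv+\int_{|\eta|<1}\cR_{\gamma^u}v\,d\nu+\int_{E_1}\nabla_{\gamma^u}v\,d\nu .
\]
The region of nondegeneracy is the open set
\[
\cO=\{(t,x)\in(0,T)\times\R^d:\ a(t,x,u)\text{ is positive definite for all }u\in A\}.
\]
For $M\in[1,\infty]$ and $0<r\le1$, put
\[
\Lambda(M)=\int_{1\le|\eta|<M}\log K\,d\nu,\qquad
\Lambda(M,r)=\int_{1\le|\eta|<M}\log(K\wedge r^{-2})\,d\nu .
\]

\begin{theorem}\label{thm1}
Let Assumption 1 hold.
\begin{enumerate}
\item For all $p<\infty$ we have $V\in W^{1,2}_{p,\mathrm{loc}}(\cO)$. Locally in $\cO$, $\cD V$ has vanishing mean oscillation on parabolic cylinders. Equation \eqref{hjb} holds almost everywhere in $\cO$.
\item For $M<\infty$ we have $V^M\in C^{1,2}(\cO)$. On each compact subset of $\cO$,
\[
|\cD V^M|\le C(1+\Lambda(M)),
\]
with $C$ independent of $M$.
\item If $\Lambda(\infty)<\infty$, then $V\in C^{1,2}(\cO)$, equation \eqref{hjb} holds at every point of $\cO$, and $\cD V^M\to\cD V$ locally uniformly in $\cO$.
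\end{enumerate}
\end{theorem}

To state the converse, let $\nu$ and $K$ be given. Take a real Borel function $\zeta$ with $|\zeta(\eta)|\le|\eta|$ for $|\eta|<1$ and $|\zeta|\vee1=K$ on $E_1$, for instance $\zeta=K$. For a Borel map $\xi:\R^q\setminus\{0\}\to\R^2$, consider the uncontrolled planar problem
\begin{equation}\label{ex}
\begin{gathered}
b=0,\qquad\sigma=\mathrm{Id},\qquad f=0,\qquad h(x)=\tanh x_1\tanh x_2,\\
\gamma(x,\eta)=\zeta(\eta)\big(1,\,h(x-\xi(\eta))\big).
\end{gathered}
\end{equation}
It satisfies Assumption 1, and $\cO=(0,T)\times\R^2$. Write $\partial_{12}=\partial_{x_1}\partial_{x_2}$ and
\[
\partial^r_{12}v(s,x)=\frac1{4r^2}\sum_{e\in\{-1,1\}^2}e_1e_2\,v(s,x+re).
\]
This quotient stays bounded as $r\to0$ if $v(s,\cdot)$ has a second order Taylor expansion at $x$, or a Lipschitz gradient near $x$.

\begin{theorem}\label{thm2}
Suppose that $\Lambda(\infty)=\infty$, and consider problem \eqref{ex}.
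\begin{enumerate}
\item If $\xi=0$, then for every $s\in(0,T)$,
\[
\lim_{M\to\infty}\frac{\partial_{12}V^M(s,0)}{\Lambda(M)}
=\lim_{r\to0}\frac{\partial^r_{12}V(s,0)}{\Lambda(\infty,r)}=\frac2\pi .
\]
In particular, $V(s,\cdot)$ is not twice differentiable at the origin.
\item There is a choice of $\xi$ such that, for every $s\in(0,T)$, the gradient of $V(s,\cdot)$ is not Lipschitz on any nonempty open set.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
A L\'{e}vy measure $\nu$ satisfies \eqref{logm} if and only if $V\in C^{1,2}(\cO)$ for every problem satisfying Assumption 1 with $K(\eta)=|\eta|$. This remains true if only coefficients $\gamma$ that are linear in $\eta$ are admitted.
\end{corollary}

The last result shows that a time-homogeneous example such as \eqref{ex} needs two dimensions.

\begin{theorem}\label{thm3}
Let Assumption 1 hold with $d=1$ and with data independent of $t$. Suppose that $b$ and $\sigma$ are bounded, that $|\gamma|\le C_0|\eta|$ for $|\eta|<1$, and that $h\in C^2_b(\R)$. Then $V\in C^{1,2}(\cO)$ for every L\'{e}vy measure $\nu$.
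\end{theorem}

\section{Auxiliary Results}

For $1\le M<\infty$ and $0<\epsilon<1$, let $V^{M,\epsilon}$ be the value function obtained by replacing $\gamma$ with $\gamma1_{\{\epsilon\le|\eta|<M\}}$. Let $\mu$ be the restriction of $\nu$ to $\{\epsilon\le|\eta|<M\}$. Constants denoted by $C$ never depend on $M$ or $\epsilon$. For points $z=(t,x)$, Lipschitz and H\"older norms refer to the distance $|z-z'|=|t-t'|^{1/2}+|x-x'|$.

Fix $\alpha\in(0,\frac12]$; its value will be specified in (B) below. By a \emph{gauge} we mean a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $r^{-\alpha}\omega(r)$ is nonincreasing. In particular, $\omega(r)\ge r^\alpha$ for $r\le1$. Let $\Pi$ be the product of the numbers $1+C_0K(\eta)$ over the points of $N$ in $(0,T]\times\{1\le|\eta|<M\}$. For $M\in[1,\infty]$, define the gauges
\[
\pi_M(r)=\E\big(1\wedge(r\Pi)^\alpha\big),\qquad
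\omega_M(r)=\frac{\pi_M(r)+\int_{1\le|\eta|<M}\pi_M(Kr)\,d\nu}{1+\nu(1\le|\eta|<M)} .
\]

\begin{lemma}\label{lem:mod}
We have $\omega_M\le C\omega_\infty$, $\omega_\infty(0+)=0$, and
\begin{equation}\label{dini}
\int_r^1\omega_M(\rho)\frac{d\rho}\rho\le C\big(1+\Lambda(M,r)\big),\qquad0<r\le1 .
\end{equation}
Moreover, $v=V^{M,\epsilon}$ satisfies
\begin{equation}\label{mod}
|v(t,x)-v(t',x')|\le C\pi_M\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
The first two assertions hold because $\nu(E_1)<\infty$, so that $\Pi$ is finite, and because $\Pi$ increases with $M$. For $k\ge1$,
\[
\int_r^1\big(1\wedge(k\rho)^\alpha\big)\frac{d\rho}\rho\le\frac1\alpha+l(k),\qquad l(k)=\log(k\wedge r^{-1}).
\]
Since $l(kk')\le l(k)+l(k')$, we have
\[
\E\,l(k\Pi)\le l(k)+T\int_{1\le|\eta|<M}l(1+C_0K)\,d\nu .
\]
Taking $k=1$ and $k=K(\eta)$ gives \eqref{dini}.

Let $Y$ be the difference of two solutions with the same control, started from $x$ and $x'$ at time $s$. Let $\Pi_t$ be the part of the product $\Pi$ coming from $(s,t]$. Enlarge the filtration initially by the $\sigma$-field $\mathcal{G}$ of the points of $N$ with $\eta\in E_1$. By independence, this preserves the martingale properties of $W$ and of the compensated small jumps. At a large jump, $|Y_t|/\Pi_t$ does not increase. It\^{o}'s formula between the large jumps therefore shows that $e^{-Ct}|Y_t|^2/\Pi_t^2$ is a nonnegative local supermartingale. Hence $\E(|Y_t|^2\,|\,\mathcal{G})\le C\Pi^2|x-x'|^2$. By the conditional Jensen inequality, $\E(1\wedge|Y_t|)\le C\pi_M(|x-x'|)$. Since $f$ and $h$ are bounded and Lipschitz, this proves \eqref{mod} for equal times.

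For $t<t'$, the DPP \cite[Theorem 2.1]{GW} states that
\begin{equation}\label{dpp}
v(t,x)=\sup_{u\in\mathcal{A}_t}\E\Big(\int_t^{t'}f(r,X_r,u_r)dr+v(t',X_{t'})\Big).
\end{equation}
Outside an event of probability at most $\nu(E_1)(t'-t)$, $X_{t'}$ coincides with the solution $\hat X_{t'}$ of the equation without large jumps. For that solution, $\E|\hat X_{t'}-x|\le C(1+|x|)(t'-t)^{1/2}$. As $\pi_M$ is concave,
\[
|v(t,x)-v(t',x)|\le C(t'-t)+C\pi_M\big((1+|x|)(t'-t)^{1/2}\big).
\]
The first term is bounded by a multiple of the second, and \eqref{mod} follows.
\end{proof}

\begin{lemma}\label{lem:app}
The function $V^{M,\epsilon}$ belongs to $C^{1,2}(\cO)$ and solves \eqref{hjb} in $\cO$ with $\mu$ in place of $\nu$. Locally uniformly, $V^{M,\epsilon}\to V^M$ as $\epsilon\to0$, and $V^M\to V$ as $M\to\infty$.
\end{lemma}

\begin{proof}
The truncated problem has moments of all orders, so the DPP makes $v=V^{M,\epsilon}$ a viscosity solution of its Bellman equation \cite{Pham,BT}. Since $\mu$ is finite, the test function can be replaced by $v$ in the nonlocal term \cite{BI}. Thus $v$ is a viscosity solution of a local Bellman equation with diffusion $a^u$, drift $b^u-\int_{|\eta|<1}\gamma^ud\mu$, and free term $f^u+\int\nabla_{\gamma^u}v\,d\mu$. We have $\pi_M(r)\le r^\alpha\E\Pi^\alpha$ with $\E\Pi^\alpha<\infty$. By \eqref{mod}, these coefficients are therefore locally H\"older continuous, uniformly in $u$. A continuous viscosity solution of a uniformly parabolic Bellman equation with such coefficients is $C^{1,2}$ in the interior \cite{Wang,CKS}.

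By Gronwall's lemma, deleting the jumps with $|\eta|<\epsilon$ changes the state in mean square by at most $C_M(1+|x|^2)\int_{|\eta|<\epsilon}|\eta|^2d\nu$, uniformly in the control. Deleting the jumps in $E_M$ changes it with probability at most $T\nu(E_M)$. This gives the two limits.
\end{proof}

We next recall the facts about local equations that we need. Fix $p\ge2(d+2)$, and let $Q_r(t,x)=(t,t+r^2)\times B_r(x)$. We write $(g)_Q$ for the mean of $g$ over $Q$, and
\[
\|g\|_{p,Q}=(|g|^p)_Q^{1/p},\qquad\Phi(w,Q)=\|\cD w-(\cD w)_Q\|_{p,Q}.
\]
A \emph{polynomial} will mean a linear combination of $1,t,x_i,x_ix_j$. Let $Q$ have radius $r$. By the parabolic Poincar\'{e} inequality \cite[Lemma 4.2.2]{Kry08} and the embedding theorem \cite[Lemma II.3.3]{LSU}, there is a polynomial $P_Q$ with $\cD P_Q=(\cD w)_Q$ such that $\phi=w-P_Q$ satisfies, on $\overline Q$,
\begin{equation}\label{poin}
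\|\phi\|_\infty+r^{1/2}[\phi]_{C^{1/2}}+r\|D\phi\|_\infty+r^{3/2}[D\phi]_{C^{1/2}}\le Cr^2\Phi(w,Q).
\end{equation}
For functions of $x$ and any exponent $p>d$, we also have the inequality, used in this context by Bony \cite{Bony},
\begin{equation}\label{bony}
\Big\|\sup_{0<|y|\le r}|y|^{-2}|\cR_y\phi|\Big\|_{L^p(B_r)}\le C\|D^2\phi\|_{L^p(B_{2r})}.
\end{equation}
Indeed, for $d<p'<p$, Morrey's inequality bounds $|y|^{-2}|\cR_y\phi(x)|$ by $C(|D^2\phi|^{p'})^{1/p'}_{B_{|y|}(x)}$, and the maximal theorem applies.

Let $G(H)=\sup_u(\tr(a^uH)+c^u)$, where the $a^u$ are constant symmetric matrices with eigenvalues in $[\lambda,\lambda^{-1}]$ and $(c^u)$ is a bounded family of numbers. Put $\mathcal{P}w=\partial_tw+G(D^2w)$ and $Q_r=Q_r(0)$. The following hold with constants depending only on $d,\lambda,p$.
\begin{itemize}
\item[(A)] (Aleksandrov--Krylov estimate \cite{Kry87}.) If $w,\bar w\in C(\overline Q_1)\cap C^{1,2}(Q_1)$ agree on the top and lateral boundary, then $\|w-\bar w\|_\infty\le C\|\mathcal{P}w-\mathcal{P}\bar w\|_{p,Q_1}$.
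\item[(B)] (Evans--Krylov theorem \cite{Kry87,Wang}.) For continuous data on that boundary, $\mathcal{P}\bar w=0$ has a solution in $C(\overline Q_1)\cap C^{1,2}(Q_1)$. For some $\alpha=\alpha(d,\lambda)\in(0,\frac12)$, its parabolic $C^{2+2\alpha}$ norm on $\overline Q_{1/2}$ is at most $C(\|\bar w\|_\infty+|G(0)|)$.
\item[(C)] (Interior $W^{1,2}_p$ estimate \cite{Wang,CKS}.) If $G(0)=0$ and $w\in C^{1,2}(\overline Q_1)$, then $\|\cD w\|_{p,Q_{1/2}}\le C(\|w\|_\infty+\|\mathcal{P}w\|_{p,Q_1})$.
\end{itemize}

\begin{lemma}\label{lem:step}
For $w\in C^{1,2}(\overline Q_r)$ and $0<\theta\le\frac14$,
\[
\Phi(w,Q_{\theta r})\le C\theta^{2\alpha}\Phi(w,Q_r)+C_\theta\|\mathcal{P}w\|_{p,Q_r}.
\]
\end{lemma}

\begin{proof}
Rescale to $r=1$ and subtract $P_{Q_1}$ from $w$; this only changes the numbers $c^u$. Write $\Phi=\Phi(w,Q_1)$ and $e=\|\mathcal{P}w\|_{p,Q_1}$. Then $\|w\|_\infty\le C\Phi$ and $|G(0)|\le C\Phi+e$. Let $\bar w$ be the solution in (B) with the boundary values of $w$. By (A), $|w-\bar w|\le Ce$. The Taylor polynomial $P$ of $\bar w$ at the origin satisfies $\mathcal{P}P=0$ and
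\[
|w-P|\le C\theta^{2+2\alpha}\Phi+Ce\quad\text{on }Q_{2\theta}.
\]
Now apply (C), rescaled to $Q_{2\theta}$, to the function $w-P$ and the operator $H\mapsto\partial_tP+G(D^2P+H)$.
\end{proof}

For a gauge $\omega$ and a compactly supported $w\in W^{1,2}_p(\R^{d+1})$, define
\[
S_\omega(w)=\|w\|_\infty+\sup_{z,\ r\le1}\frac{\Phi(w,Q_r(z))}{\omega(r)} .
\]
We write $S_1$ when $\omega\equiv1$. Let $S=S_\omega(w)$. On a cylinder $Q$ of radius one, \eqref{poin} gives $|P_Q|\le CS$, and hence $|DP_Q|+|\cD P_Q|\le CS$. Also,
\begin{equation}\label{tel}
|(\cD w)_{Q_{r/2}(z)}-(\cD w)_{Q_r(z)}|\le CS\omega(r),\qquad r\le1 .
\end{equation}
It follows that, for $r\le2$,
\begin{equation}\label{cons}
\begin{gathered}
\|w\|_{C^{1/2}}+\|Dw\|_{C^{1/2}}\le CS,\\
\|\cD w\|_{p,Q_r(z)}\le CS\log(4/r),\qquad\Phi(w,Q_r(z))\le CS\omega(r).
\end{gathered}
\end{equation}

By continuity in $u$, all suprema over $A$ may be taken over a fixed countable dense subset. For a family of functions $F=(F^u)$, norms are those of $\sup_u|F^u|$, and
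\[
[F]_\omega=\sup_{z,\ r\le1}\ \inf_c\frac{\|F-c\|_{p,Q_r(z)}}{\omega(r)},
\]
where $c=(c^u)$ runs over bounded families of numbers. The next lemma allows us to treat arbitrary small jumps as a perturbation, without losing anything in the gauge.

\begin{lemma}\label{lem:small}
Let the maps $y^u:\R^{d+1}\to\R^d$ have supremum norms and Lipschitz constants at most $\rho\le1$. Let $w\in C^{1,2}_c(\R^{d+1})$ and $S=S_\omega(w)$. Then the family $\cR_yw=(\cR_{y^u}w)$ satisfies
\[
[\cR_yw]_\omega\le C\rho^2S,\qquad\|\cR_yw\|_{p,Q_r(z)}\le C\rho^2S\log(4/r)\quad(r\le1).
\]
\end{lemma}

\begin{proof}
Fix $Q=Q_r(z_0)$. Let $P$ be the polynomial associated with $Q_{2(r\vee\rho)}(z_0)$, and let $\phi=w-P$. Then
\[
\cR_{y^u}w=\tfrac12\,y^u\cdot D^2P\,y^u+\cR_{y^u}\phi .
\]
By \eqref{cons}, the first term is bounded by $C\rho^2S\log(4/r)$. On $Q$ it differs from its value at $z_0$ by at most $C\rho^2Sr\log(4/r)\le C\rho^2S\omega(r)$.

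If $\rho\le r$, then \eqref{bony}, applied at each time, gives $\|\cR_y\phi\|_{p,Q}\le C\rho^2S\omega(r)$. If $r<\rho$, then \eqref{poin} shows that $|\cR_{y^u}\phi|\le C\rho^2S$ on $Q$, and that $\cR_{y^u}\phi$ differs there from its value at $z_0$ by at most
\[
C\rho^2S\,\omega(\rho)(r/\rho)^{1/2}\le C\rho^2S\,\omega(r).
\]
Both estimates follow.
\end{proof}

Suppose now that $y^u(\cdot,\eta)$ depends measurably on $\eta$ and satisfies the hypothesis of the lemma with $\rho=\rho(\eta)$. For a measure $\mu'$, put
\[
I^uw=\int\cR_{y^u(\cdot,\eta)}w\,\mu'(d\eta),\qquad\kappa=\int\rho^2d\mu' .
\]
The constants subtracted in the proof are measurable in $\eta$, so Minkowski's inequality gives
\begin{equation}\label{I}
[Iw]_\omega\le C\kappa S,\qquad\|Iw\|_{p,Q_r(z)}\le C\kappa S\log(4/r).
\end{equation}

\begin{props}\label{prop:apriori}
Let the matrices $a^u(z)$ have eigenvalues in $[\lambda,\lambda^{-1}]$ and Lipschitz constants at most $\lambda^{-1}$. There are $\kappa_0>0$ and $C$, depending only on $d,\lambda,p$, with the following property. If $\kappa\le\kappa_0$ and $w\in C^{1,2}_c(\R^{d+1})$ solves
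\begin{equation}\label{glob}
\partial_tw+\sup_u\big(\tr(a^uD^2w)+I^uw+F^u\big)=0\quad\text{in }\R^{d+1},
\end{equation}
then $S_\omega(w)\le C(\|w\|_\infty+\|F\|_\infty+[F]_\omega)$ for every gauge $\omega$.
\end{props}

\begin{proof}
It suffices to treat the gauges $\omega\vee n^{-1}$, so we may assume that $S=S_\omega(w)$ is finite. On $Q_r(z)$, apply Lemma \ref{lem:step} with the matrices $a^u(z)$ and with numbers $c^u$ that almost minimize $\|Iw+F-c\|_{p,Q_r(z)}$. Using \eqref{cons}, \eqref{I} and $\omega(\theta r)\ge\theta^\alpha\omega(r)$, we obtain
\[
\frac{\Phi(w,Q_{\theta r}(z))}{\omega(\theta r)}
\le C\theta^\alpha S+C_\theta\big(r^{1-\alpha}\log(4/r)\,S+\kappa S+[F]_\omega\big).
\]
Choose $\theta$, and then $r_0\le1$ and $\kappa_0$, so that the right side is at most $\frac12S+C[F]_\omega$ for $r\le r_0$.

It remains to consider cylinders $Q$ of radius $r\in[\theta r_0,1]$. For $r_1\le\theta r_0$, such a cylinder is covered by at most $C(r/r_1)^{d+2}$ cylinders of radius $r_1$. Apply (C) on the doubled cylinders, with frozen matrices and $c^u=0$. With \eqref{cons} and \eqref{I}, this gives
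\[
\frac{\Phi(w,Q)}{\omega(r)}\le C(\theta r_0)^{-\alpha}
\Big(r_1^{-2}\|w\|_\infty+\|F\|_\infty+(r_1+\kappa)\log(4/r_1)\,S\Big).
\]
Choose $r_1$, and then decrease $\kappa_0$, so that the coefficient of $S$ is at most $\frac12$. Taking the supremum over all cylinders and absorbing $\frac12S$ completes the proof.
\end{proof}

\section{The Proofs of the Main Results}

We first localize the equation of $v=V^{M,\epsilon}$. Fix $z_0=(t_0,x_0)\in\cO$, and choose $R\le1$ so that the boxes
\[
U_j=(t_0-jR,t_0+jR)\times B_{jR}(x_0)
\]
satisfy $\overline U_5\subset\cO$. Extend $a^u$, and $\gamma^u$ for $|\eta|<1$, from $\overline U_5$ to $\R^{d+1}$ by composing them with the projection onto $\overline U_5$. The matrices then satisfy the hypothesis of Proposition \ref{prop:apriori} for some $\lambda$, which fixes $\alpha$. The maps $\gamma^u(\cdot,\eta)$ have supremum norms and Lipschitz constants at most $C_1|\eta|$. Put $\kappa(\delta)=C_1^2\int_{|\eta|<\delta}|\eta|^2d\nu$, and choose $\delta<1$ with $C_1\delta\le R/2$ and $\kappa(\delta)\le\kappa_0$. Set
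\[
I^uv=\int_{|\eta|<\delta}\cR_{\gamma^u}v\,d\mu,\qquad
J^uv=\int_{|\eta|\ge\delta}\nabla_{\gamma^u}v\,d\mu,\qquad
b^u_\delta=b^u-\int_{\delta\le|\eta|<1}\gamma^ud\mu .
\]
Let $\psi\in C_c^\infty(U_4)$ be nonnegative. Multiply the equation in Lemma \ref{lem:app} by $\psi$, and use the identity $\cR_y(\psi v)=\psi\cR_yv+v\cR_y\psi+\nabla_y\psi\nabla_yv$. We find that $w=\psi v$ solves \eqref{glob} with
\begin{equation}\label{F}
\begin{split}
F^u={}&\psi\,(b^u_\delta\cdot Dv+J^uv+f^u)-v\big(\partial_t\psi+\tr(a^uD^2\psi)+I^u\psi\big)\\
&-2a^uD\psi\cdot Dv-\int_{|\eta|<\delta}\nabla_{\gamma^u}\psi\,\nabla_{\gamma^u}v\,d\mu ,
\end{split}
\end{equation}
which vanishes outside $U_5$. Finally, fix $[0,1]$-valued functions $\chi_0\in C_c^\infty(U_4)$ and $\chi\in C_c^\infty(U_2)$, with $\chi_0=1$ on $U_3$ and $\chi=1$ on $U_1$.

\begin{props}\label{prop:loc}
We have $S_1(\chi_0^3v)\le C$ and $S_{\omega_M}(\chi v)\le C$.
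\end{props}

\begin{proof}
Let $w_0=\chi_0^3v$. Since $v$ is bounded,
\begin{equation}\label{comm}
\nabla_y(\chi_0^3)\,\nabla_yv=3\nabla_y\chi_0\,\nabla_y(\chi_0^2v)+O(|y|^2).
\end{equation}
Hence \eqref{F}, with $\psi=\chi_0^3$, is bounded by $C(1+\|\chi_0^2Dv\|_\infty)$. Proposition \ref{prop:apriori} with $\omega\equiv1$ gives
\[
S_1(w_0)\le C(1+\|\chi_0^2Dv\|_\infty).
\]
Take a point $z$ with $c=\chi_0(z)>0$, and let $0<\beta<1$. On the spatial ball of radius $\beta^2c^2$ about $z$ we have $|w_0|\le Cc^3$. Interpolating between this bound and the H\"older bound for $Dw_0$ in \eqref{cons} yields $|Dw_0(z)|\le Cc(\beta S_1(w_0)+\beta^{-2})$. Therefore
\[
\|\chi_0^2Dv\|_\infty\le C(\beta S_1(w_0)+\beta^{-2}).
\]
A small $\beta$ gives the first assertion.

Now take $\psi=\chi$. In every term of \eqref{F} except $J^uv$, we can replace $v$ by $w_0$. By the first assertion and \eqref{cons}, these terms are bounded in $C^{1/2}$. For the last term, this follows from the formula
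\[
\nabla_{\gamma^u}w_0=\int_0^1\gamma^u\cdot Dw_0(t,x+\tau\gamma^u)\,d\tau
\]
and its analogue for $\chi$, which show that each factor has $C^{1/2}$ norm at most $C|\eta|$.

To treat $J^uv$, let $z,z'\in U_5$ be at distance $r$, and let $|\eta|\ge\delta$. The two positions $x+\gamma^u(z,\eta)$ and $x'+\gamma^u(z',\eta)$ have size at most $C(K\vee1)$ and differ by at most $C(K\vee1)r$. Thus \eqref{mod} gives $|J^uv(z)-J^uv(z')|\le C\omega_M(r)$. Altogether,
\begin{equation}\label{Fmod}
|F^u|\le C,\qquad|F^u(z)-F^u(z')|\le C\omega_M(|z-z'|).
\end{equation}
Proposition \ref{prop:apriori} with $\omega=\omega_M$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
It is enough to work near $z_0$. The functions $\cD(\chi v)$ are bounded in $L^p$ and have a common compact support. By Proposition \ref{prop:loc}, each lies within $C\omega_\infty(r)$ in $L^p$ of its moving average $z\mapsto(\cD(\chi v))_{Q_r(z)}$. For fixed $r$ these averages are bounded and equicontinuous. Since $\omega_\infty(0+)=0$, the family is relatively compact in $L^p$. After multiplication by $\chi$, the two limits in Lemma \ref{lem:app} therefore hold in $W^{1,2}_p$, and
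\begin{equation}\label{SM}
S_{\omega_M}(\chi V^M)\le C,\qquad1\le M\le\infty .
\end{equation}
This proves the regularity in part 1.

To obtain the equation, take $M_n\to\infty$ and $\epsilon_n\to0$ such that $V^{M_n,\epsilon_n}\to V$ locally uniformly. Let $\delta'\le\delta$. By \eqref{bony}, the jumps with $|\eta|<\delta'$ contribute at most $C\kappa(\delta')$ to the left side of the Bellman equation, in $L^p$ near $z_0$. This holds for $V$ and for each approximation. All the other terms converge in $L^p$, uniformly in $u$. For the large jumps, this follows from locally uniform convergence, boundedness, and $\nu(E_{M'})\to0$ as $M'\to\infty$. Letting $\delta'\to0$ gives \eqref{hjb} almost everywhere.

Next, let $M\le\infty$ satisfy $\Lambda(M)<\infty$, and put $w=\chi V^M$. We use the summation argument of Spanne \cite{Spa}. By \eqref{tel}, \eqref{SM} and \eqref{dini}, the averages $(\cD w)_{Q_r(z)}$ converge uniformly in $z$ along $r=2^{-k}$. So $\cD w$ has a continuous version, and for these $r$,
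\[
|\cD w(z)-(\cD w)_{Q_r(z)}|\le C\int_0^r\omega_M(\rho)\frac{d\rho}\rho .
\]
Taking $r=1$ proves part 2. If $\Lambda(\infty)<\infty$, the right side tends to zero with $r$, uniformly in $M\le\infty$. The $L^p$ convergence of $\cD(\chi V^M)$ then implies uniform convergence. Since $V$ is now $C^{1,2}$ in $\cO$, and bounded and continuous everywhere, the left side of \eqref{hjb} is continuous in $\cO$. It therefore vanishes at every point.
\end{proof}

Theorem \ref{thm2} rests on the following estimate.

\begin{props}\label{prop:asym}
Consider problem \eqref{ex}, and fix $s\in(0,T)$ and $x_0\in\R^2$. There are $r_0>0$ and $C$, and for each $\beta>0$ a constant $C_\beta$, such that for all $r\le r_0$ and $M\in[1,\infty]$,
\begin{equation}\label{asym}
\Big|\partial^r_{12}V^M(s,x_0)-\frac2\pi\Lambda(M,r)\Big|
\le\beta\Lambda(M,r)+C_\beta+C\int_{E_1\cap\{\xi\ne x_0\}}\log(K\wedge r^{-2})\,d\nu .
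\end{equation}
\end{props}

\begin{proof}
By Lemma \ref{lem:app}, it suffices to prove this for $v=V^{M,\epsilon}$. Localize at $z_0=(s,x_0)$ and put $r_0=R/4$.

We need two global properties of $v$. First, the coefficients in \eqref{ex} and their Lipschitz constants are bounded in $x$. The first estimate of Proposition \ref{prop:loc} is therefore uniform under spatial translations of the boxes. Hence $v$ and $Dv$ are bounded in $C^{1/2}$ on $(s-R,s+R)\times\R^2$. Second, $X_T-x$ is the sum of a martingale bounded in $L^2$ and of large jumps, whose total size is at most $\sqrt2\int_0^T\!\int_{E_1}K\,dN$. These variables are tight, uniformly in the initial point, $M$ and $\epsilon$. Thus
\begin{equation}\label{far}
v(t,x)-\sgn(x_1x_2)\to0\quad\text{as }|x_1|\wedge|x_2|\to\infty,
\end{equation}
uniformly in $t,M,\epsilon$.

We now express the mixed derivative as an integral over scales. Let $\Gamma(t,x)=(2\pi t)^{-1}e^{-|x|^2/2t}1_{\{t>0\}}$. Take a smooth function $\vartheta$ on $\R^3$ that vanishes near the origin and equals one for $t^2+|x|^4\ge1$. Put $\vartheta_r(t,x)=\vartheta(t/r^2,x/r)$ and
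\[
j_r=(\partial_t-\tfrac12\Delta)(\Gamma\vartheta_r),\qquad
k_r=-\partial_{12}\big(\Gamma\,r\partial_r\vartheta_r\big).
\]
Both kernels are smooth, are supported in $\overline Q_r(0)$, and have the form $r^{-4}g(t/r^2,x/r)$. Since $\Gamma$ is the fundamental solution, $\int j_r=1$. Clearly $\int k_r=0$. Moreover, $\partial_{12}\sgn(x_1x_2)$ is four times the Dirac mass at $x=0$, and $r\partial_r\vartheta_r(t,0)=-2t\,\partial_t\vartheta_r(t,0)$. Therefore
\begin{equation}\label{const}
\int k_r\sgn(x_1x_2)\,dx\,dt=4\int_0^\infty\frac{2t}{2\pi t}\,\partial_t\vartheta_r(t,0)\,dt=\frac4\pi .
\end{equation}

Write $\langle k,g\rangle=\int k(z)g(z_0+z)dz$ and $\Theta(r)=\langle j_r,\partial_{12}v\rangle$. By \eqref{poin} and Proposition \ref{prop:loc}, both $\Theta(r)$ and $\partial^r_{12}v(z_0)$ lie within $C$ of $(\partial_{12}v)_{Q_{2r}(z_0)}$, and $|\Theta(r_0)|\le C$. Let $B=-(\partial_t+\frac12\Delta)v$. Integration by parts gives $-r\Theta'(r)=\langle k_r,B\rangle$, so
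\begin{equation}\label{scales}
\Big|\partial^r_{12}v(z_0)-\int_r^{r_0}\langle k_\rho,B\rangle\frac{d\rho}\rho\Big|\le C .
\end{equation}
For $\delta'\le\delta$, the equation for $v$ reads
\[
B=\int_{|\eta|<\delta'}\cR_\gamma v\,d\mu
+\Big(\int_{\delta'\le|\eta|<1}\cR_\gamma v\,d\mu-\mu(E_1)v\Big)
+\int_{1\le|\eta|<M}v(t,x+\gamma)\,d\nu .
\]
Apply \eqref{I} to $\chi v$, and use $\int k_\rho=0$ and \eqref{dini}. This shows that the first term contributes at most $C\kappa(\delta')(1+\Lambda(M,r))$ to the integral in \eqref{scales}. Fix $\delta'$ so that $C\kappa(\delta')\le\beta/2$. The second term has $C^{1/2}$ norm at most $C_\beta$, and so it contributes at most $C_\beta$.

For the third term, let $\Psi(\rho,\eta)$ be the pairing of $k_\rho$ with the function $(t,x)\mapsto v(t,x+\gamma(x,\eta))$, where $\eta\in E_1$. The global H\"older bound gives $|\Psi|\le C(1\wedge(K\rho)^{1/2})$. Hence
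\begin{equation}\label{crude}
\int_r^{r_0}|\Psi(\rho,\eta)|\frac{d\rho}\rho\le C\big(1+\log(K\wedge r^{-2})\big).
\end{equation}

When $\xi(\eta)=x_0$, we can be more precise. The jump from $x_0+\rho y$, with $|y|\le1$, lands at
\begin{equation}\label{land}
x_0+\rho y+\zeta(\eta)\big(1,\ \tanh(\rho y_1)\tanh(\rho y_2)\big).
\end{equation}
Consequently $|\Psi|\le C(\rho+K\rho^2)^{1/2}$. For any $K_0>1$, the scales with $K\rho^2\le K_0$ therefore contribute at most $C_{K_0}$ to $\int_0^{r_0}|\Psi|\,d\rho/\rho$.

If $K\rho^2>K_0$, then $|\zeta|=K$. The two coordinates of the last vector in \eqref{land} then have absolute values at least $K_0$ and $\frac12K_0|y_1y_2|$, and their product has the sign of $y_1y_2$. By \eqref{far}, \eqref{const} and dominated convergence, we can choose $K_0$, depending on $\beta$, so that $|\Psi-4/\pi|\le\beta$ at all these scales. The measure of $\{\rho\in[r,r_0]:K\rho^2>K_0\}$ under $d\rho/\rho$ differs from $\frac12\log(K\wedge r^{-2})$ by at most $\log(K_0^{1/2}/r_0)$. Thus, for $\xi(\eta)=x_0$,
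\begin{equation}\label{fine}
\Big|\int_r^{r_0}\Psi(\rho,\eta)\frac{d\rho}\rho-\frac2\pi\log(K\wedge r^{-2})\Big|
\le\frac\beta2\log(K\wedge r^{-2})+C_\beta .
\end{equation}
Integrate over $\{1\le|\eta|<M\}$, using \eqref{fine} where $\xi=x_0$ and \eqref{crude} elsewhere. Together with \eqref{scales}, this gives \eqref{asym}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $\xi=0$ and $x_0=0$, the last term of \eqref{asym} vanishes. For $M<\infty$, we have $V^M\in C^{1,2}$, and letting $r\to0$ gives
\[
\Big|\partial_{12}V^M(s,0)-\frac2\pi\Lambda(M)\Big|\le\beta\Lambda(M)+C_\beta .
\]
By monotone convergence, $\Lambda(M)\to\infty$ as $M\to\infty$, and $\Lambda(\infty,r)\to\infty$ as $r\to0$. Since $\beta$ is arbitrary, this inequality and \eqref{asym} with $M=\infty$ prove part 1.

For part 2, let $(y_n)_{n\ge1}$ be a sequence containing each point of $\mathbb{Q}^2$ infinitely often. Put $M_1=1$. Given $M_n$, choose first $r_n<1/n$ and then $M_{n+1}>M_n+1$ so that
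\[
\Lambda(\infty,r_n)\ge n\big(1+\Lambda(M_n)\big),\qquad\nu(E_{M_{n+1}})\log r_n^{-2}\le1 .
\]
Define $\xi(\eta)=y_n$ for $M_n\le|\eta|<M_{n+1}$, and $\xi(\eta)=0$ for $|\eta|<1$. Fix $s$ and $x_0\in\mathbb{Q}^2$. Whenever $y_n=x_0$, the last integral in \eqref{asym} at $r=r_n$ is at most $\Lambda(M_n)+1\le\Lambda(\infty,r_n)/n$. Along these indices,
\[
\partial^{r_n}_{12}V(s,x_0)\sim\frac2\pi\Lambda(\infty,r_n)\to\infty .
\]
Every nonempty open set contains such a point $x_0$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency is part 3 of Theorem \ref{thm1}. If \eqref{logm} fails, then $\int_{E_1}\log(|\eta_i|\vee1)\,d\nu=\infty$ for some coordinate $i$. Apply Theorem \ref{thm2} with $\zeta(\eta)=\eta_i$, $\xi=0$, and $K=|\eta_i|\vee1$ on $E_1$. The resulting $\gamma$ is linear in $\eta$, and it also satisfies Assumption 1 with the larger weight $|\eta|$.
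\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $v=V^{M,\epsilon}$, and let $\mathcal{L}^u$ now denote the generator with $\mu$ in place of $\nu$. We show that $\partial_tv$ and $D^2v$ are bounded and equicontinuous near $z_0$. The theorem then follows from Lemma \ref{lem:app} and the Arzel\`{a}--Ascoli theorem.

We have $|\mathcal{L}^uh|\le C$, so It\^{o}'s formula gives $|v(T-\tau,\cdot)-h|\le C\tau$. By \eqref{dpp} and time homogeneity, $|v(t-\tau,\cdot)-v(t,\cdot)|\le C\tau$. Thus the quotient $\phi=\tau^{-1}(v(t+\tau,x)-v(t,x))$ is bounded uniformly in $\tau$. For small $\tau$, subtracting the two Bellman equations gives
\[
\inf_u(\partial_t+\mathcal{L}^u)\phi\le0\le\sup_u(\partial_t+\mathcal{L}^u)\phi\quad\text{in }U_5 .
\]
Put $w=\chi_0^3\phi$. Define $F$ by \eqref{F} with $\psi=\chi_0^3$, with $f=0$, and with $\phi$ in place of $v$. Then there is a measurable function $\bar a$ with values in $[\lambda,\lambda^{-1}]$ such that
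\[
|\partial_tw+\bar aD^2w|\le\sup_u\big(|I^uw|+|F^u|\big).
\]
Since $d=1$ and $\int\partial_tw\,D^2w=0$, we have $\|\cD w\|_{L^2}\le C\|\partial_tw+\bar aD^2w\|_{L^2}$. Estimate $Iw$ by \eqref{bony} with exponent $2$, and estimate $F$ by \eqref{comm} and the maximal theorem. This gives
\[
\|\cD w\|_{L^2}\le C\kappa(\delta)\|D^2w\|_{L^2}+C_\delta\big(1+\|\chi_0^2D\phi\|_{L^2}\big).
\]
Integrating $\int\chi_0D\phi\,Dw$ by parts shows that $\|\chi_0^2D\phi\|_{L^2}^2\le C(1+\|D^2w\|_{L^2})$. After decreasing $\delta$, we conclude that $w$ is bounded in $W^{1,2}_2(\R^2)$. This space embeds in $C^{1/4}$ \cite[Lemma II.3.3]{LSU}. Letting $\tau\to0$, we find that $\partial_tv$ is bounded in $C^{1/4}(U_3)$.

Finally, take $w=\chi v$, with $F$ as in \eqref{Fmod}. In one dimension, \eqref{glob} can be solved for the second derivative:
\[
D^2w=-\sup_u\frac{\partial_tw+I^uw+F^u}{a^u}.
\]
The functions $\partial_tw$ and $F^u$ are bounded and equicontinuous. Also $|I^uw|\le\frac12\kappa(\delta)\|D^2w\|_\infty$, and we may assume that $\kappa(\delta)\le\lambda$. Hence $|D^2w|\le C$. For $\delta'\le\delta$, the part of $I^uw$ with $|\eta|<\delta'$ is then at most $C\kappa(\delta')$, while the rest has $C^{1/2}$ norm at most $C_{\delta'}$. So the functions $I^uw$ are equicontinuous, and therefore so are the functions $D^2w$.
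\end{proof}

\end{document}
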